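# No Neighborhood Is Redundant: Tight Size Bounds for Reduced Message Passing on Combinatorial Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological neural networks pass messages along four neighborhoods: boundary, co-boundary, lower adjacency and upper adjacency. Chen et al. proved that, on covered complexes, the two adjacencies retain the power of the four-neighborhood Weisfeiler–Leman test. Their CCIN architecture is built on this reduction. The theorem assumes injective hashing and does not bound network size. In this paper, we determine what it costs a reduced network to simulate a fixed four-neighborhood network on instances of size $N$. For ReLU networks with sum aggregation and a bounded number of layers, the lower/upper reduction costs $\Theta(\log N)$ neurons. It costs $N^{\Omega(1)}$ neurons if the perceptrons also have bounded depth. These lower bounds hold for a Boolean property of cyclic liftings, with arbitrary real weights, arbitrary structural encodings of fixed dimension, and a global readout in every layer. Removing either adjacency costs width $\Omega(N)$ at any depth, even with arbitrary continuous maps, and this is also tight. Thus no neighborhood can be removed at constant cost, and the lower/upper pair is the unique minimal system of sublinear cost.

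## I. Introduction

Relational data often involve groups, rings and part–whole hierarchies that a graph does not represent explicitly. Combinatorial complexes [4] describe these structures in one formalism. A cell of a complex communicates through two *incidence* neighborhoods, the boundary $\mathcal B$ and the co-boundary $\mathcal C$. It also has two *adjacency* neighborhoods, $\mathcal N_\downarrow$ and $\mathcal N_\uparrow$, which connect cells of equal rank through a shared *bridge* cell.

Architectures usually keep only some of these neighborhoods and justify the choice by a Weisfeiler–Leman (WL) theorem. Chen et al. [1, Theorem 15] keep $\{\mathcal N_\downarrow,\mathcal N_\uparrow\}$. Under coverage conditions, and with degrees included in the initial colors, they show that this pair reproduces the full refinement round by round. A boundary cell $\delta$ occurs $|\mathcal C(\delta)|-1$ times as a bridge, and their proof divides this multiplicity out.

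An injective hash divides for free, but a network must either implement the division or avoid it. There are several ways to try: supplying reciprocal degrees as features, clearing denominators, or delegating the computation to other cells or to a global readout. We show that none of them removes the cost. Our contributions are as follows.

- **The cost of the lower/upper reduction.** A fixed four-neighborhood ReLU network can be simulated with $O(\log N)$ neurons (Theorem 5). For any fixed number of layers, $\Omega(\log N)$ neurons are necessary once either incidence neighborhood is removed (Theorem 12). A smaller network gives exactly the same output on two instances that the fixed network separates.

- **The cost of every other reduction.** A network lacking either adjacency needs width $\Omega(N)$, regardless of its depth and its continuous activation functions (Theorem 13). Width $O(N)$ suffices for the other WL-sufficient systems in Table I.

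- **A sharp boundary on cyclic liftings.** At a fixed ring size, the first reduction of [1], which removes $\mathcal C$, costs $O(1)$ neurons. The second, which also removes $\mathcal B$, costs $\Theta(\log N)$.

## II. Related Work

This section reviews sufficiency theorems for neighborhoods and the lower bounds closest to ours.

### A. Neighborhood Sufficiency in Topological Neural Networks

Bodnar et al. showed that $\{\mathcal B,\mathcal N_\uparrow\}$ suffices for the simplicial and cellular WL tests [2], [3]. Choi et al. [6] proved a categorical version. Vialle et al. [5] showed that $\{\mathcal B,\mathcal C\}$ suffices and derived cheaper architectures. Like [1], these results compare refinements with injective updates. On the empirical side, CIN++ [7] benefits from restoring lower adjacency. Table I shows how the systems separate once network size is counted.

**Table I. Worst-case cost of simulating a fixed four-neighborhood network.**

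| Neighborhoods | WL sufficiency | Cost (this paper) |
|---|---|---|
| Both adjacencies, at most one incidence | [1] | size $\Theta(\log N)$ |
| $\mathcal B,\mathcal N_\uparrow$ | [2], [3], [6] | width $\Theta(N)$ |
| $\mathcal B,\mathcal C$ | [5] | width $\Theta(N)$ |
| Any system lacking an adjacency | varies | width $\Omega(N)$ |

### B. Expressive Power of Networks of Bounded Size

Rosenbluth et al. [8] proved that a fixed graph network with sum aggregation cannot express mean aggregation. They describe its outputs on parametrized graphs by finitely many polynomials of a restricted form, and our Lemma 9 is an invariant of this kind. Their separations are qualitative and concern numerical values. Our bound is tight and concerns a Boolean property, so it must also exclude networks that clear denominators.

Rohatgi et al. [9] separated edge-based from node-based message passing using a hub vertex, with a memory–depth bound of $\Omega(\sqrt N)$ on graphs with $N$ vertices and edges. Theorem 13 also uses a hub. Its bound is linear, allows unbounded precision, and holds although the weaker network has states on all cells. Its proof combines the cut-and-paste method of communication complexity with the Borsuk–Ulam theorem, which Wagstaff et al. [10] applied to sum pooling on sets.

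We also use two standard ideas: computing with binary expansions [11], and counting activation patterns stage by stage [12].

## III. Preliminaries

This section fixes the complexes, the networks and the notion of simulation.

### A. Combinatorial Complexes

**Definition 1 (Complex and Neighborhoods).** A combinatorial complex is a family of nonempty subsets of a finite set, called cells, with an order-preserving rank function. All singletons are cells of rank 0. Write $\delta\prec\sigma$ if $\delta\subset\sigma$ and $\mathrm{rk}(\sigma)=\mathrm{rk}(\delta)+1$. Define

$$\mathcal B(\sigma)=\{\delta:\delta\prec\sigma\},\qquad \mathcal N_\downarrow(\sigma)=\{(\tau,\delta):\delta\in\mathcal B(\sigma),\ \tau\in\mathcal C(\delta)\setminus\{\sigma\}\},$$

$$\mathcal C(\sigma)=\{\delta:\sigma\prec\delta\},\qquad \mathcal N_\uparrow(\sigma)=\{(\tau,\delta):\delta\in\mathcal C(\sigma),\ \tau\in\mathcal B(\delta)\setminus\{\sigma\}\}.$$

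**Definition 2 (Instance).** A complex is *covered* if no cell has exactly one boundary cell or exactly one co-boundary cell. This is the coverage condition of [1]. An *instance of size $N$* is a covered complex with at most $N$ cells, in which each cell has an attribute vector $a_\sigma$ with entries in $[-N,N]$.

The *cyclic lifting* of a graph at ring size $k$ has the vertices, the edges and the induced cycles of length at most $k$ as its cells of ranks 0, 1 and 2.

A simple graph of minimum degree at least two is covered. So is its *dual hypergraph*, whose 0-cells are the edges and whose 1-cells are the sets of edges at each vertex. Duality exchanges $\mathcal B$ with $\mathcal C$ and $\mathcal N_\downarrow$ with $\mathcal N_\uparrow$.

### B. Networks and Simulation

An *encoding* assigns to each cell a vector $e_\sigma\in\mathbb R^q$, where $q\ge1$. It may be any isomorphism-invariant function of the cell and the unattributed complex. The standard encoding is $(\mathrm{rk}(\sigma),|\mathcal B(\sigma)|,|\mathcal C(\sigma)|)$, as in [1].

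**Definition 3 ($\mathcal A$-Network).** Let $\mathcal A\subseteq\{\mathcal B,\mathcal C,\mathcal N_\downarrow,\mathcal N_\uparrow\}$. An $\mathcal A$-network with $L\ge1$ layers starts from $h^0_\sigma=(a_\sigma,e_\sigma)$. For $\mathcal N\in\mathcal A$ it forms the aggregate

$$m^\ell_{\mathcal N}(\sigma)=\sum_{\delta\in\mathcal N(\sigma)}M^\ell_{\mathcal N}(h^\ell_\sigma,h^\ell_\delta)\qquad\text{or}\qquad m^\ell_{\mathcal N}(\sigma)=\sum_{(\tau,\delta)\in\mathcal N(\sigma)}M^\ell_{\mathcal N}(h^\ell_\sigma,h^\ell_\tau,h^\ell_\delta),$$

for incidences and adjacencies respectively. It also forms the global aggregate $m^\ell_*=\sum_\tau M^\ell_*(h^\ell_\tau)$, and updates

$$h^{\ell+1}_\sigma=U^\ell\big(h^\ell_\sigma,(m^\ell_{\mathcal N}(\sigma))_{\mathcal N\in\mathcal A},m^\ell_*\big).$$

The output is the real number $R(m^L_*)$. All maps are continuous. We fix a bound on the ranks, and each $M$ and $U$ may depend on the rank of its first argument.

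The *width* is the total number of aggregate coordinates that one cell receives over all layers, counting $m_*^L$, maximized over ranks. In a *ReLU network*, every map is a multilayer ReLU perceptron with arbitrary real weights. Its *size* $s$ is the total number of hidden and output neurons. The size is at least the width and at least $L$.

A *full* network uses all four neighborhoods and the standard encoding. CCIN with sum aggregation is an $\{\mathcal N_\downarrow,\mathcal N_\uparrow\}$-network. Under *pooled initialization*, each cell of positive rank takes as its attribute the sum or the mean of the attributes of its vertices.

**Definition 4 (Simulation).** A network $\Phi'$ *simulates* $\Phi$ at size $N$ if their outputs differ by less than $1/2$ on every instance of size $N$. The network $\Phi'$ may depend on $N$.

## IV. Methods

We first prove the upper bounds. We then construct two families of hard complexes and use them for the lower bounds. Throughout, we use the masking function

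$$\chi(y,\alpha)=(y-\alpha)_+-(-y-\alpha)_+ .$$

It equals $y$ when $\alpha=0$, and it equals $0$ when $\alpha\ge|y|$.

### A. Simulation by Reduced Networks

**Theorem 5.** *Fix a full ReLU network $\Phi$ with $L$ layers. At size $N\ge2$, it is simulated by each of the following, all with the standard encoding:*

1. *a ReLU $\{\mathcal N_\downarrow,\mathcal N_\uparrow\}$-network with $L$ layers and size $O(\log N)$;*
2. *on cyclic liftings of a fixed ring size $k$, a ReLU $\{\mathcal B,\mathcal N_\downarrow,\mathcal N_\uparrow\}$-network with $L$ layers and size $O(1)$;*
3. *a continuous $\mathcal A$-network with $2L$ layers and width $O(N)$, whenever $\mathcal A$ meets both $\{\mathcal B,\mathcal N_\downarrow\}$ and $\{\mathcal C,\mathcal N_\uparrow\}$.*

*Proof.* Let every cell retain its encoding. Coverage gives

$$\sum_{\delta\in\mathcal B(\sigma)}M(h_\sigma,h_\delta)=\sum_{(\tau,\delta)\in\mathcal N_\downarrow(\sigma)}\frac{M(h_\sigma,h_\delta)}{|\mathcal C(\delta)|-1},\tag{1}$$

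and the dual identity for $\mathcal C$ and $\mathcal N_\uparrow$.

The maps of $\Phi$ are Lipschitz, and each aggregate has at most $N^2$ terms. Hence there is $Y=N^{O(1)}$ with the following property. If every message is computed with error at most $1/Y$, then all messages are bounded by $Y$ and the output error is below $1/2$.

For part 1, it suffices to approximate $y/d$ within $1/Y$ for $|y|\le Y$ and integers $1\le d\le N$. Put $r_0=1$ and

$$b_j=(r_j-d+1)_+-(r_j-d)_+,\qquad r_{j+1}=2(r_j-b_jd).$$

By induction, $r_j$ is an integer in $[0,2d)$, $b_j\in\{0,1\}$, and

$$\frac1d=\sum_{j<I}2^{-j}b_j+2^{-I}\frac{r_I}{d}.$$

Thus $\sum_{j<I}2^{-j}b_jy$ has error at most $2^{1-I}Y$, and $I=O(\log N)$ digits suffice. Each digit costs $O(1)$ neurons, because $b_jd=\chi(d,N(1-b_j))$ and $b_jy=\chi(y,Y(1-b_j))$.

For part 2, only the dual identity is needed, and its divisor lies in $\{1,\dots,k-1\}$. For such $d$ we have $y/d=\sum_{j=1}^{k-1}\chi(y,Y|d-j|)/j$.

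For part 3, continuous maps implement (1) and its dual exactly, so we may assume $\mathcal A=\{\mathcal B,\mathcal C\}$. By [13], there is a continuous $\varphi:\mathbb R^n\to\mathbb R^{O(nN)}$ whose sum is injective on multisets of at most $N$ points.

Before each layer, let every cell $\delta$ store the sums of $\varphi(h_\tau)$ over $\mathcal C(\delta)$ and over $\mathcal B(\delta)$. The states lie in a compact box, so these sums determine the two multisets continuously. By the Tietze extension theorem,

$$\sum_{\tau\in\mathcal C(\delta)}M_{\mathcal N_\downarrow}(h_\sigma,h_\tau,h_\delta)-M_{\mathcal N_\downarrow}(h_\sigma,h_\sigma,h_\delta)$$

is then a continuous message from $\delta$ to $\sigma$. Its sum over $\mathcal B(\sigma)$ is the lower aggregate. The upper aggregate is obtained in the same way. ∎

### B. Two Families of Hard Complexes

Take integers $K$, $g\ge2$ and $p=(p_1,\dots,p_g)$ with $p_i\ge3$. Take a matrix $f\in\mathbb R^{K\times g}$ and a number $W\ge1$ bounding its entries in absolute value. The task is to decide whether all row sums of $f$ vanish.

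Attributes have three coordinates, called *value*, *key* and *mark*. A vertex $u$ has attribute $(0,0,W)$. For each row $\kappa$ and column $i$, a vertex $z_{\kappa i}$ has attribute $(f_{\kappa i},\kappa W,0)$. All other attributes are zero. Every cell is either *central*, a *relay*, or a member of one *column*.

**Case 1 (Stars).** Join $u$ to every $z_{\kappa i}$. Extend each $z_{\kappa i}$ to a clique by adding $p_i$ new vertices. The complex is this graph or its cyclic lifting, which for every $k\ge3$ adds exactly the triangles of the cliques.

The vertex $u$ is central, and the edges $uz_{\kappa i}$ are the relays. Column $i$ consists of the cells of the cliques at $z_{1i},\dots,z_{Ki}$.

**Case 2 (Rings).** Fix $k\ge5$, and let $K=J^2$ with $J\ge2$. Start with an edge $uv$. For each column $i$, do the following.

1. Add $J$ neighbors $x$ of $v$ and $J$ neighbors $y$ of $u$. Identify the rows with the pairs $(x,y)$.
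2. Join each pair by a new path with $k-3$ edges. Together with $yu$, $uv$ and $vx$, it forms a $k$-cycle $\rho_{\kappa i}$.
3. Extend each edge of the path to a clique by adding $p_i$ new vertices.
4. Join $z_{\kappa i}$ to the neighbor of $x$ on the path. Extend $z_{\kappa i}$ to a clique by adding three new vertices.

The complex is the cyclic lifting at ring size $k$. The vertices $u,v$ and the edges at them are central, and the cycles $\rho_{\kappa i}$ are the relays. Every other cell belongs to the column in which it was created. In this case we allow pooled initialization.

In either case, consider the automorphisms that permute the $p_i$ new vertices within each clique. Their orbits on cells are called *classes*. States are constant on classes.

The *participants* of a message are its arguments: $\sigma,\delta$, or $\sigma,\tau,\delta$, or only $\tau$ for a global message. Its *type* consists of its neighborhood and the classes of its participants. The *multiplicity* of a type is the number of its messages in one receiving aggregate. Implicit constants may depend on $k$.

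**Lemma 6.** *Both complexes are covered. When all $p_i\ge5$, the following also hold.*

1. *The sets of classes and types do not depend on $p$, and their total number is $\Gamma=O((Kg)^3)$. Each multiplicity is a polynomial in $p$ of degree at most 3. Its coefficients lie in $\frac16\mathbb Z$ and have absolute sum $O(1)$.*
2. *The classes fall into $O(g)$ groups, independent of $p$, on each of which every encoding is constant.*
3. *The entry $f_{\kappa i}$ affects only initial states in column $i$. It enters them linearly, with coefficients in $\{0,\frac13,\frac12,1\}$.*
4. *No message has participants in two different columns.*
5. *If a relay receives a message along $\mathcal C$, $\mathcal N_\downarrow$ or $\mathcal N_\uparrow$ with a participant in column $i$, then the type of that message has multiplicity $p_i$.*

*Proof.* We first list the 2-cells in Case 2. The new clique vertices and the vertices $z_{\kappa i}$ lie in no induced cycles other than triangles. Every other cycle consists of central edges, which form a tree, and whole paths from step 2.

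A cycle with one such path is some $\rho_{\kappa i}$, and it is induced. A cycle with two has length at least $2(k-3)+2>k$. A cycle with more has length at least $3(k-3)>k$. Thus the 2-cells are the relays and the clique triangles.

In both cases, every vertex has degree at least two, and no edge lies in exactly one 2-cell. This proves coverage.

There are $O(Kg)$ classes. Apart from a bounded number of choices, a message of a given type is specified by choosing at most three new vertices of one clique. This gives part 1. The automorphisms of the unattributed complex act transitively on the rows within each column, which gives part 2. Every cell containing $z_{\kappa i}$ lies in column $i$ and has at most three vertices, which gives part 3.

Cells of different columns are not incident, and no cell is incident to two different columns. This gives part 4.

Finally, relays have empty co-boundary. Through a central bridge, a relay hears only other relays. Through a bridge in column $i$, it hears exactly one class: $p_i$ clique edges in Case 1, or $p_i$ clique triangles in Case 2. This gives part 5. ∎

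**Lemma 7.** *In each case there is a full ReLU network $\Phi$ with at most four layers, independent of $K,g,p,f,W$, whose output is*

$$g\sum_{\kappa=1}^K\min\Big\{1,\Big|\sum_{i=1}^g f_{\kappa i}\Big|\Big\}.\tag{2}$$

*Proof.* In Case 1, let each edge sum the attributes of its endpoints. In Case 2, first let each vertex replace its value and key by their sums over its graph neighbors. Then let each edge sum its endpoints, and let each 2-cell take half the sum of its edges.

In both cases, relay $(\kappa,i)$ now holds $(f_{\kappa i},\kappa W,W)$. All other cells of the same rank have mark 0. Those lower adjacent to a relay have values bounded by $W$. Each cell $\sigma$ of this rank computes

$$m=\sum_{(\tau,\delta)\in\mathcal N_\downarrow(\sigma)}\chi\big(\mathrm{value}_\tau,\ |\mathrm{key}_\sigma-\mathrm{key}_\tau|+|\mathrm{mark}_\sigma-\mathrm{mark}_\tau|\big).$$

At a relay, only the other relays of the same row contribute, each exactly once. Summing $\min\{\mathrm{mark}_\sigma,1,|\mathrm{value}_\sigma+m|\}$ over this rank gives (2). ∎

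### C. Removing an Incidence Neighborhood

Without $\mathcal B$, a value from column $i$ reaches a relay either through a central or global aggregate, or with a factor $p_i$. These aggregates are too few to monitor all rows. The factors cannot be equalized, because there will be more columns than the degree of any polynomial that the network builds. We use these two facts to change some row sums without changing any ReLU decision.

Fix a ReLU network $\Phi'$ without $\mathcal B$, with $L$ layers, size $s$ and encoding dimension $q$. Put

$$D=3(L+1),\qquad g=D+2,\qquad K=J^2.$$

Let $E\le2^{g+D}$ be the number of monomials in $p$ of degree at most $D$. We treat two regimes together.

- In the *general regime*, $S=2^s$, and implicit constants depend only on $k$.
- In the *bounded-depth regime*, all perceptrons have depth at most $Z$, $S=2s$, and implicit constants may also depend on $L,q,Z$.

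In both regimes, $s,L,g,E\le S^{O(1)}$.

A *gate* is a neuron of some $M$ or $U$, evaluated for one type or one class. There are at most $s\Gamma$ gates. A gate *belongs to column $i$* if its class, or a participant of its type, lies in column $i$. By Lemma 6, a gate belongs to at most one column.

A *pattern* $\pi$ declares each ReLU gate active or inactive, and replaces the ReLU by the identity or by zero accordingly. Under $\pi$, the preactivation of a gate $T$ becomes a function $T^\pi$. This function is a polynomial of degree at most $D$ in $p$, and is jointly affine in $f$, $W$ and the encodings. The same holds for states and aggregates. Thus, for a direction $d\in\mathbb R^{K\times g}$, the derivative $\partial_dT^\pi$ with respect to $f$ is a polynomial in $p$ alone.

A pattern is *valid* at an instance if $T^\pi\ge0$ at its active gates and $T^\pi\le0$ at its inactive gates. A valid pattern reproduces the true computation. The *actual* pattern activates exactly the ReLU gates whose true preactivation is nonnegative.

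Call an aggregate *central* if it is global or is received by a central cell. For $\xi\in\mathbb R^K$, let $\xi^{(i)}$ be the matrix with $\xi$ in column $i$ and zeros elsewhere.

**Lemma 8.** *There is $J\le S^{O(1)}$ with the following property. For every pattern $\pi$, some nonzero $\xi\in\{-1,0,1\}^K$ makes $\partial_{\xi^{(i)}}\theta^\pi$ the zero polynomial, for every column $i$ and every coordinate $\theta$ of a central aggregate.*

*Proof.* There are at most $2gJ+3$ central cells, and hence at most $3gJs$ coordinates $\theta$. By the chain rule,

$$\frac{\partial\theta^\pi}{\partial f_{\kappa i}}=\sum_\gamma\omega_\gamma\,Q_{\theta,\gamma,\kappa,i}(p).$$

Here $\gamma$ ranges over the directed paths through the neurons of $\Phi'$ that start at the value coordinate. The number $\omega_\gamma$ is the product of the weights on $\gamma$.

Two neurons are joined by at most three weights, one for each argument of a message. So there are at most $4^s$ paths, and at most $(3s+1)^{Z(2L+1)}$ in the bounded-depth regime. In either regime there are $S^{O(1)}$ paths.

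The polynomial $Q_{\theta,\gamma,\kappa,i}$ is a sum over at most $\Gamma^{L+2}$ sequences of classes and types. Each summand is zero, or is the product of an initial coefficient and at most $L+1$ multiplicities. By Lemma 6, the coefficients of $6^{L+2}Q_{\theta,\gamma,\kappa,i}$ are integers bounded in absolute value by $H=O(\Gamma)^{L+2}$.

Map $\xi\in\{0,1\}^K$ to the list of coefficients of the polynomials $6^{L+2}\sum_\kappa\xi_\kappa Q_{\theta,\gamma,\kappa,i}$, over all $\theta,\gamma,i$. The list has $J\cdot S^{O(1)}$ entries, each an integer in $[-KH,KH]$. The binary logarithm of the number of possible lists is therefore at most $S^{O(1)}J\log J$.

For a suitable $J\le S^{O(1)}$, this is less than $K=J^2$. Two distinct vectors then have the same list, and their difference is the required $\xi$. ∎

We fix this $J$, so that $K,\Gamma\le S^{O(1)}$.

**Lemma 9.** *Let $\pi$ and $\xi$ be as in Lemma 8. If a gate $T$ does not belong to column $i$, then the polynomial $\partial_{\xi^{(i)}}T^\pi$ is divisible by the variable $p_i$.*

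*Proof.* We show by induction on $\ell$ that $\partial_{\xi^{(i)}}h^\ell_\sigma$ is divisible by $p_i$ for every cell $\sigma$ outside column $i$. For $\ell=0$ this derivative is zero, by Lemma 6(3).

Assume the claim for $\ell$. Under $\pi$, each perceptron is affine with constant coefficients. So all gates of a message with no participant in column $i$ have derivatives divisible by $p_i$. Now consider an aggregate received by a cell outside column $i$.

- If it is central, its derivative is zero by Lemma 8.
- If it is a neighborhood aggregate in another column, its messages have no participant in column $i$, by Lemma 6(4).
- If it is a neighborhood aggregate at a relay, each type with a participant in column $i$ is multiplied by $p_i$, by Lemma 6(5).

Thus all inputs of the update have derivatives divisible by $p_i$. The same follows for its gates and for the new state. ∎

**Lemma 10.** *Fix $W$ and a line $\{f_0+tw:t\in\mathbb R\}$. As $t$, $p$ and the encoding vary, the actual pattern takes at most $\Lambda=S^{O(qL^2)}$ values. The bound $\Lambda$ does not depend on $W$ or on the line.*

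*Proof.* We use Warren's bound in the following form: $m$ polynomials of degree at most $\Delta$ in $n\ge2$ real variables have at most $(50\Delta m)^n$ sign vectors [14, Theorem 6.2.1]. By Lemma 6(2), the quantities $t$, $p$ and the encodings are described by $n=O(qL)$ real variables.

Divide the computation into $2L+1$ stages, alternating messages and updates, and fix the pattern on the stages before a given one. The inputs of this stage are then polynomials of degree at most $D+1$. The preactivation of each of its gates is one of at most $2^s$ polynomials, according to the pattern inside its own copy of the perceptron.

The signs of these at most $2^ss\Gamma$ polynomials determine the pattern of the stage. Each stage therefore multiplies the number of patterns by $S^{O(qL)}$.

In the bounded-depth regime, treat each of the at most $Z(2L+1)$ levels of neurons as a separate stage. This removes the factor $2^s$. ∎

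For a polynomial $Q$, let $\|Q\|$ be the largest absolute value of its coefficients.

**Lemma 11.** *Let $Q$ be a nonzero real polynomial of degree at most $D$ in $g$ variables, and let $p$ be uniform on $\{P+1,\dots,2P\}^g$. With probability at least $1-gD/P$,*

$$|Q(p)|\ge(7P)^{-gD}\|Q\|.$$

*Proof.* In one variable, write $Q(x)=c\prod_j(x-\zeta_j)$ over $\mathbb C$. Then $\|Q\|\le|c|\prod_j(1+|\zeta_j|)$. All but at most $D$ integers $x$ have distance at least $1/2$ from every root. For such $x$ in $[1,2P]$,

$$1+|\zeta_j|\le1+2P+|x-\zeta_j|\le7P\,|x-\zeta_j|.$$

Hence $|Q(x)|\ge(7P)^{-D}\|Q\|$.

In $g$ variables, substitute one variable at a time. Group the terms by their monomial in the remaining variables, and apply the above to a group containing a largest coefficient. Except with probability $D/P$, the substitution reduces the norm by a factor of at most $(7P)^D$. ∎

**Theorem 12.** *Consider any one of the following settings.*

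- *(a) $\mathcal B\notin\mathcal A$, on graphs or on cyclic liftings of a given ring size $k\ge3$.*
- *(b) $\mathcal B\notin\mathcal A$, on cyclic liftings of a given ring size $k\ge5$, where the $\mathcal A$-network may use pooled initialization.*
- *(c) $\mathcal C\notin\mathcal A$, on hypergraphs.*

*There are a full ReLU network $\Phi$ with at most four layers and a constant $C$ with the following property. For every ReLU $\mathcal A$-network $\Phi'$ with $L$ layers, size $s$ and encoding dimension $q$, there are two instances with integer attributes and size*

$$N\le2^{CqL^4s}$$

*on which $\Phi'$ has the same output, while $\Phi$ outputs $0$ on one and at least $1$ on the other. If the perceptrons of $\Phi'$ have depth at most $Z$, one can take $N\le(2s)^{C'}$, where $C'$ depends only on $L,q,Z,k$.*

*Proof.* Use Case 1 for (a) and Case 2 for (b), with $\Phi$ from Lemma 7. Setting (c) follows from the graph version of (a) by duality.

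*Step 1: a random instance with zero row sums.* Put

$$n_0=Kg\Lambda s\Gamma,\qquad P=4gDn_0,\qquad A=KE(2P)^D,$$

$$F=4n_0\big(2A(7P)^{gD}+1\big),\qquad W=gF.$$

For $i\ge2$, let $w_{\kappa i}$ be the matrix with $1$ at $(\kappa,i)$, with $-1$ at $(\kappa,1)$, and with zeros elsewhere. Choose $p\in\{P+1,\dots,2P\}^g$ and numbers $t_{\kappa i}\in\{1,\dots,F\}$ independently and uniformly. Set $f=\sum_{\kappa,\,i\ge2}t_{\kappa i}w_{\kappa i}$. All row sums of $f$ are zero.

We claim that, with probability at least $1/2$, the actual pattern $\pi$ satisfies

$$|T^\pi(p,f)|\ge A\,\|\partial_{w_{\kappa i}}T^\pi\|\quad\text{for all gates }T,\text{ all }\kappa\text{ and all }i\ge2.\tag{3}$$

Fix $(\kappa,i)$ and condition on all the other $t$'s. Lemma 10 gives a list of at most $\Lambda$ patterns that contains the actual one. This list does not depend on $p$ or $t_{\kappa i}$.

Fix a pattern $\pi$ on the list and a gate $T$ with $Q=\partial_{w_{\kappa i}}T^\pi\ne0$. By Lemma 11, $|Q(p)|\ge(7P)^{-gD}\|Q\|$ except with probability $1/(4n_0)$.

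Once such a $p$ is fixed, the encoding is also fixed, and $T^\pi$ is an affine function of $t_{\kappa i}$ with slope $Q(p)$. So $|T^\pi|<A\|Q\|$ holds for at most $2A(7P)^{gD}+1$ integers $t_{\kappa i}$. This event has probability at most $1/(4n_0)$.

A union bound over patterns, gates and pairs $(\kappa,i)$ proves the claim. Fix $p$, $f$ and $\pi$ satisfying (3).

*Step 2: a perturbation that preserves the pattern.* Take $\xi$ from Lemma 8 for this $\pi$, and let $f'=f+\xi^{(1)}$.

Consider a gate $T$ and a monomial $\mu$ of degree at most $D$. Since $g=D+2$, at least two of the variables $p_i$ are absent from $\mu$. Choose one such that $T$ does not belong to column $i$. By Lemma 9, the coefficient of $\mu$ in $\partial_{\xi^{(i)}}T^\pi$ is zero.

Either $i=1$, or $\xi^{(1)}=\xi^{(i)}-\sum_\kappa\xi_\kappa w_{\kappa i}$. In both cases, (3) shows that the coefficient of $\mu$ in $\partial_{\xi^{(1)}}T^\pi$ has absolute value at most $K|T^\pi(p,f)|/A$. Summing over the monomials gives

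$$|T^\pi(p,f')-T^\pi(p,f)|\le E(2P)^D\cdot\frac{K\,|T^\pi(p,f)|}{A}=|T^\pi(p,f)|.$$

Thus $\pi$ remains valid at $f'$.

The final aggregate $m_*^L$ is central, so by Lemma 8 it is the same at $f$ and $f'$. Hence $\Phi'$ has the same output on both instances. By (2), $\Phi$ outputs $0$ at $f$. It outputs at least $g$ at $f'$, whose vector of row sums is $\xi\ne0$.

*Step 3: the size.* The entries of $f$ and $f'$ are integers bounded by $W$. The instances have $O(KgP^3)$ cells, and their attributes are bounded by $KW$. Both quantities are at most $P^{O(gD)}=S^{O(qL^4)}$. The two choices of $S$ give the two stated bounds. ∎

### D. Removing an Adjacency Neighborhood

**Theorem 13.** *There is a full ReLU network $\Phi$ with two layers and the following property. Let $\Phi'$ be a continuous network without $\mathcal N_\downarrow$, with any number of layers and any encoding. Suppose that $\Phi'$ simulates $\Phi$ at size $N$ on cyclic liftings of a given ring size $k\ge3$. Put $K=\lfloor(N-1)/30\rfloor$.*

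*Then $\Phi'$ has width at least $K/2$, and on some instance it aggregates at least $K^2$ scalar messages. The same holds on hypergraphs for networks without $\mathcal N_\uparrow$, with the dual of $\Phi$.*

*Proof.* Use Case 1 with $g=2$, $p=(3,3)$ and $W=1$, and take $\Phi$ from Lemma 7. The lifting has $30K+1$ cells.

Let *side $i$* consist of column $i$ and the relays $uz_{\kappa i}$. Without lower adjacency, no message has participants on both sides. For each nonempty aggregate at $u$ and each global aggregate, record the contribution of side 1 and the contribution of side 2. If these aggregates have $c$ coordinates in total, the record lies in $\mathbb R^{2c}$. It determines all states of $u$, all global aggregates and the output.

For a unit vector $x\in\mathbb R^K$, let $f$ have columns $(x,-x)$. The record is a continuous function of $x$. Suppose $2c<K$. By the Borsuk–Ulam theorem, there is an $x$ for which the inputs $(x,-x)$ and $(-x,x)$ have the same record.

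Now consider the input $(x,x)$. By induction on the layers, side 1 has the states that it has on $(x,-x)$, and side 2 has the states that it has on $(-x,x)$. Indeed, each side then makes its recorded contributions, so $u$ and the global aggregates agree with both runs, and the induction continues.

Hence $\Phi'$ has the same output on $(x,x)$ and $(x,-x)$. However, (2) gives $\Phi=0$ on $(x,-x)$, while on $(x,x)$ it gives

$$\Phi=2\sum_\kappa\min\{1,2|x_\kappa|\}\ge2\sum_\kappa x_\kappa^2=2.$$

This contradicts simulation, so $c\ge K/2$. Each of the $c$ coordinates sums at least $2K$ messages, which gives the bound $K^2$.

The same proof applies to the graph without its triangles. Duality then gives the statement for $\mathcal N_\uparrow$. ∎

**Remark.** This proof also allows pooled initialization and unique cell identifiers. It extends to mean and maximum aggregation, by recording partial sums or partial maxima.

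## V. Complexity Analysis

Theorems 5, 12 and 13 combine into a classification of neighborhood systems.

**Corollary 14.** *Let $\mathcal A$ be a proper subset of the four neighborhoods. In the worst case over fixed full ReLU networks, simulation by $\mathcal A$-networks at size $N$ has the following cost.*

1. *If $\mathcal A$ contains both adjacencies, ReLU networks with bounded $L$ and $q$ need size $\Omega(\log N)$, and size $O(\log N)$ suffices. If the perceptrons also have bounded depth, they need size $N^{\Omega(1)}$.*
2. *Otherwise, every continuous network needs width $\Omega(N)$.*

*Proof.* If $\Phi'$ simulates $\Phi$ at size $N$, then $N$ must be smaller than the size bounds in Theorem 12. This gives the lower bounds in part 1. The other statements are Theorems 5(1) and 13. ∎

More layers cannot make the cost constant. Since $L\le s$, Theorem 12 gives $s=\Omega((\log N/q)^{1/5})$ with no restriction on $L$.

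A lower-adjacency layer sends $\sum_\delta|\mathcal C(\delta)|(|\mathcal C(\delta)|-1)$ messages, which can be of order $N^2$. Systems without lower adjacency, such as those of [3] and [5], avoid this term. Theorem 13 shows that they must still aggregate $\Omega(N^2)$ scalars to simulate a fixed full network.

The logarithmic cost, in contrast, can be removed by changing the aggregation. Suppose that CCIN is given extra lower and upper sums with the fixed weights $1/(|\mathcal C(\delta)|-1)$ and $1/(|\mathcal B(\delta)|-1)$. Then (1) yields an exact simulation of constant size. Supplying the same numbers as input features does not work, because they form an encoding covered by Theorem 12.

## VI. Conclusion

We determined how far the neighborhood reduction of Chen et al. carries over from color refinement to networks. With sum aggregation and ReLU perceptrons, none of the four neighborhoods can be removed at constant cost. The lower/upper pair costs $\Theta(\log N)$ neurons for a bounded number of layers, whereas every system lacking an adjacency costs at least linear width.

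Three questions remain open. The first is whether $\Omega(\log N)$ holds when the number of layers grows with $N$. The second is whether Theorem 12 holds for complexes without attributes. The third is whether some other family proves it for networks that combine sums with mean or maximum aggregation, which our proof does not cover.
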